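# Optimal Bayesian Regret of Gaussian Process Bandits for Top-k Recommendations

Claude

*Autonomous unpublished manuscript*

## Abstract

Recommending an ordered list of $k$ out of $n$ items, with one scalar reward per round, is a bandit problem with about $n^k$ arms. Yadav, Sheldon and Musco model the reward by a Gaussian process with a Kendall kernel. For $T$ rounds, $c$-dimensional contexts and a reward drawn from the prior, they bound the regret of their GP-TopK algorithm by roughly $n\sqrt{cT}$. We show that the same algorithm has much smaller regret. For their proposed kernel and a set of $m$ contexts presented adaptively, its expected regret is at most
$$\min\big\{T,\ \ cn+m,\ \ \sqrt{cnT}+T/\sqrt n,\ \ n\sqrt{cT}\big\},$$
up to powers of $k$ and $\log(nmT)$. We prove a matching lower bound for all algorithms whenever $m\le cn$, or $c$ exceeds a fixed power of $k\log(nmT)$. We also improve their high-probability bound and, over a polynomial range of horizons, their bound for rewards of bounded RKHS norm.

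## 1 Introduction

A top-k recommender repeatedly shows a ranked list of $k$ items from a catalogue of size $n$. Under *full-bandit* feedback it sees only one number for the whole list. Lists are short and catalogues are large, so the main question is how the cost of learning grows with $n$.

Yadav et al. [19] model the reward by a Gaussian process (GP), using top-k versions of the Kendall kernel [9]. Their GP-TopK algorithm is a contextual upper confidence bound (UCB) rule [15, 11]. Their main regret result, Theorem 3 of [19], charges the algorithm for all $c\binom n2$ feature dimensions. It is therefore no better than the trivial bound until $T$ exceeds $cn^2$, and it comes with no lower bound. The analysis of Deshwal et al. [6] for full rankings also counts all features.

Other work refines this kind of analysis. Lai [12] and Atsidakou et al. [2] obtain logarithmic Bayesian regret by integrating over the random gap. For linear rewards the bound of [2] is proportional to the dimension, which is of order $n^2$ here even for one context. Cai et al. [4] and Iwazaki [8] apply information-gain arguments to subsets of rounds, and Vakili et al. [17] split the information gain into a finite-dimensional part and a tail. We use all three ideas. Zhu et al. [20] and Jin [10] prove lower bounds for linear bandits with Gaussian priors and with adaptive action sets, respectively. In our problem the kernel fixes both the prior and the arms, so a lower bound can choose only the contexts.

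Table 1: Regret bounds for unit noise and $m$ contexts, omitting powers of $k$ and logarithms. CK and WCK are the convolutional and weighted convolutional Kendall kernels, the latter with DCG weights.

| Setting | Yadav et al. [19] | This work |
|---|---|---|
| GP prior, WCK, $m\le cn$ | $n\sqrt{cT}$ | $\min\{T,cn\}$, optimal |
| GP prior, WCK, any $m$ | $n\sqrt{cT}$ | the rate in the abstract, optimal unless $c$ is small |
| GP prior, CK or WCK, high probability | $n\sqrt{cT}$ | $\sqrt{(cn+m)T}$ |
| GP prior, CK or WCK, constant $c$ | $n\sqrt T$ | $n+\sqrt T$ |
| Unit RKHS norm, CK or WCK | $cn^2\sqrt T$ | $cn\sqrt T+T/\sqrt n$ |

### 1.1 Contributions

Our main contribution is a matching pair of upper and lower bounds on the Bayesian regret (Theorem 1). The upper bound needs no change to GP-TopK. Under the prior, each context has a small *shortlist* of items that contains all of its good rankings. Pairs outside the shortlist have so little variance that they can be dropped from the dimension count.

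The lower bound is the more technical part. It shows that a posterior with low risk at every context must have resolved a large share of the near ties between the two best rankings. These ties point in almost orthogonal directions, so resolving them takes many rounds.

We also give explicit high-probability bounds that cover the unweighted kernel (Theorem 2), and a bound under the RKHS assumption (Theorem 3). Table 1 compares these results with [19].

### 1.2 Organization

Section 2 splits the Kendall features into item and pair components. Section 3 describes the good rankings under the prior. Section 4 states the regret bounds, and Section 5 discusses them. The appendices contain all proofs.

## 2 Item and Pair Components of Kendall Kernels

This section recalls the kernels of [19] and isolates their dominant part.

**Notations:** Let $2\le k\le n/2$. The set $\Pi^k$ consists of the tuples $\pi=(\pi_1,\dots,\pi_k)$ of distinct items of $[n]$. The standard basis of $\mathbb R^{\binom n2}$ is $(e_{ij})_{i<j}$, and $e_{ji}:=-e_{ij}$. We write $\varphi$ and $\Psi$ for the standard normal density and upper tail.

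### 2.1 The Weighted Convolutional Kendall Kernel

Let $w:[n]^2\to[1/W,1]$ be symmetric and nonincreasing in each argument, and put $a_r=\frac1{n-k}\sum_{r'>k}w(r,r')$. By Claim 3 of [19], the WCK kernel has the feature map
$$\phi(\pi)=\frac1Z\Big(\sum_{r<r'\le k}w(r,r')\,e_{\pi_r\pi_{r'}}+\sum_{r\le k}a_r\sum_{j\notin\pi}e_{\pi_rj}\Big).\tag{1}$$
We choose $Z$ so that $\|\phi(\pi)\|=1$. Other scalings, including $Z=\binom n2^{1/2}$ in [19], reduce to this one. Multiplying $\phi$ by $\kappa$ is the same as dividing the noise level by $\kappa$ and multiplying the regret by $\kappa$.

The CK kernel has $w\equiv1$ and $W=1$. We call the weights *graded* if $a_r-a_{r+1}\ge1/(kW)$ for all $r<k$. The DCG weights proposed in [19] are $w(r,r')=u_ru_{r'}$ with $u_r=1/\log_2(r+1)$. They are graded with $W=\log_2^3(n+1)$, since $u_r-u_{r+1}\ge1/(k\log_2^2(n+1))$ for $r<k$.

### 2.2 Decomposing the Features

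Put $v_i=n^{-1/2}\sum_{j\ne i}e_{ij}$. Let $P$ be the orthogonal projection onto the span of $v_1,\dots,v_n$, and let $Q=I-P$. For full rankings, this is the splitting into two spectral components found by Mania et al. [13].

**Claim 1.** *There are coefficients $b_{rr'}\in[1/W,1]$ such that*
$$\phi(\pi)=\frac{\sqrt n}Z\sum_ra_rv_{\pi_r}+\psi(\pi),\qquad\psi(\pi)=\frac1Z\sum_{r<r'\le k}b_{rr'}e_{\pi_r\pi_{r'}}.$$

*(a) We have $Z\le\sqrt{nk}$, $\|\psi(\pi)\|\le\rho:=W\sqrt{k/n}$ and $\|P\psi(\pi)\|\le k^{3/2}/(Z\sqrt n)$. If $\pi\ne\pi'$, then $\|\psi(\pi)-\psi(\pi')\|\ge1/(WZ)$.*

*(b) If $n\ge8Wk^2$, then $P\phi(\pi)=\sum_r\alpha_rv_{\pi_r}$ for constants $\alpha_r\in[1/(2W\sqrt k),\,2W]$. For graded weights, also $\alpha_r-\alpha_{r+1}\ge\omega:=1/(2Wk^{3/2})$ for $r\le k$, where $\alpha_{k+1}:=0$.*

Appendix A.1 gives the proof. The claim says that all but a fraction $\rho^2$ of the prior variance lies in at most $n$ dimensions.

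## 3 Shortlists and Near Ties under the GP Prior

This section describes the rankings that are nearly optimal for a random reward. The product of the linear context kernel and the WCK kernel gives the prior
$$f(\mathbf c,\pi)=\langle\theta,\mathbf c\otimes\phi(\pi)\rangle,\qquad\theta\sim\mathcal N(0,I),\quad\mathbf c\in\mathbb R^c.$$
Fix a horizon $T\ge2$, a number of contexts $m$ and $\delta\in(0,1)$. Put
$$L=10\log(n^kmT/\delta),\qquad\text{and assume}\quad n\ge1024\,W^4k^2L^2.\tag{2}$$
We write $A\lesssim A'$ if $A\le(WL)^CA'$ for an absolute constant $C$. For CK and DCG weights this hides only powers of $k$ and $\log(nmT/\delta)$. If (2) fails, then $n\lesssim1$ and there is no dependence on $n$ to improve.

**Item scores.** Take an independent $\theta_0\sim\mathcal N(0,I_c)$ and define
$$z_i(\mathbf c)=\langle\theta,\mathbf c\otimes v_i\rangle+\langle\theta_0,\mathbf c\rangle/\sqrt n,\qquad h(\mathbf c,\pi)=\langle\theta,\mathbf c\otimes Q\psi(\pi)\rangle.$$
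Define $\tau$ by $n\Psi(\tau+L^{-1/2})=4L$. The *shortlist* of a unit context is $S(\mathbf c)=\{i:z_i(\mathbf c)\ge\tau\}$. We call $\mathbf c$ *typical* if:

- $|z_i(\mathbf c)|\le\sqrt L$ for all $i$, and $|h(\mathbf c,\pi)|\le\rho\sqrt L$ for all $\pi$;
- more than $k$ items have $z_i(\mathbf c)\ge\tau+L^{-1/2}$;
- $|S(\mathbf c)|\le22L$.

**Claim 2.** *The processes $z$ and $h$ are independent, and $\mathrm{Cov}(z_i(\mathbf c),z_j(\mathbf c'))=\langle\mathbf c,\mathbf c'\rangle\mathbf 1\{i=j\}$. With $\bar z$ the average score,*
$$f(\mathbf c,\pi)=\sum_r\alpha_r\big(z_{\pi_r}(\mathbf c)-\bar z(\mathbf c)\big)+h(\mathbf c,\pi).\tag{3}$$
*A unit context fails to be typical with probability at most $e^{-L/4}\le\delta/(n^5m)$. At a typical context, every ranking that contains an item outside the shortlist is suboptimal by at least*
$$g:=1/(4W\sqrt{kL})\ge8\rho\sqrt L.$$

**Near ties.** Let $\Gamma(\mathbf c)$ be the difference in reward between the two best rankings at $\mathbf c$.

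**Claim 3.** *For graded weights there is $M$ with $1\le M\lesssim1$ such that the following hold for unit contexts and $y>0$.*

*(a) $\Pr[\mathbf c\text{ typical},\ \Gamma(\mathbf c)\le y]\le My$.*

*(b) $\Pr[\Gamma(\mathbf c)\le y]\ge y/(8W)$ if $y\le1$.*

*(c) Let $|\langle\mathbf c,\mathbf c'\rangle|\le1/L$. Condition on values of $h$ and $z(\mathbf c')$ for which $\mathbf c'$ is typical. For every $I\subseteq[n]$ with $|I|\le2$,*
$$\Pr[\mathbf c\text{ typical},\ \Gamma(\mathbf c)\le y,\ I\subseteq S(\mathbf c)\mid h,z(\mathbf c')]\le Myn^{-|I|}.$$

Appendices A.2 and A.3 give the proofs. Parts (a) and (c) adapt the isolation argument of [14, 3].

## 4 Regret of the GP-TopK Bandit Algorithm

We first recall the problem, the algorithm and the two assumptions of [19], and then state the bounds.

In round $t$, a context $\mathbf c_t\in\mathcal C$ of norm at most one is selected. The selection rule may use all earlier contexts, rankings and rewards, as well as independent randomness. The learner shows $\pi_t$ and observes $f(\mathbf c_t,\pi_t)$ plus noise. With $f^*(\mathbf c)=\max_\pi f(\mathbf c,\pi)$, put
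$$\mathrm{reg}_t=f^*(\mathbf c_t)-f(\mathbf c_t,\pi_t),\qquad R_T=\sum_{t\le T}\mathrm{reg}_t,\qquad\ell=\log(1+T).$$
GP-TopK shows a ranking that maximizes the posterior mean plus $\sqrt{\beta_t}$ posterior standard deviations.

**Assumption 1.** *There are at most $m$ contexts, $f$ is drawn from the prior, and the noise is independent $\mathcal N(0,\xi^2)$.*

**Assumption 2.** *The context set is arbitrary, $f$ has RKHS norm at most $B$, and the noise is a martingale difference sequence bounded by $\xi$.*

Under Assumption 1 we keep the choice $\beta_t=2\log\big(m|\Pi^k|t^2\pi^2/(6\delta)\big)$ of [19]. Note that $\beta_T\le L$.

**Optimal Bayesian regret.** Restricting to the span of $\mathcal C$, we may take $c\le m$. The following is our main theorem.

**Theorem 1.** *Suppose that Assumption 1 and (2) hold with $\delta=1/T$. Let the weights be graded, the contexts be unit vectors, $\xi\ge1$ and $c\le m$. Put*
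$$\mathcal R=\min\Big\{T,\ \ \xi^2(cn+m),\ \ \xi\sqrt{cnT}+\frac T{\sqrt n},\ \ \xi n\sqrt{cT}\Big\}.$$

*(a) For every context set and selection rule, GP-TopK has $\mathbb ER_T\lesssim\mathcal R$.*

*(b) If $m\le cn$ or $c\ge L^3$, there are a context set and a selection rule for which every algorithm has $\mathbb ER_T\gtrsim\mathcal R$.*

Appendix B.3 proves (a), and Appendix C proves (b). The last entry of $\mathcal R$ is the bound of [19]. For unit noise it is the smallest entry only when $T$ is of order at least $cn^3$ and $m$ is of order at least $n\sqrt{cT}$. The regret becomes sublinear after about $cn$ rounds, rather than $cn^2$.

**High-probability bounds.** The next theorem has the same form as the guarantee in [19]. It does not require graded weights.

**Theorem 2.** *Suppose that Assumption 1 and (2) hold, and let $\lambda=\max\{1,\xi^2\}$. With probability at least $1-2\delta$, GP-TopK satisfies both*
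$$R_T\le4\sqrt{\lambda L\ell\,T\min\{cn+242mL^2,\ cn^2\}}\quad\text{and}\quad R_T\le3\sqrt{\lambda L\ell\,cnT}+3WT\sqrt{kL/n}.$$
*For unit contexts and $\delta=1/T$, it also satisfies $\mathbb ER_T\lesssim\lambda cn+L^{c/2}\sqrt{\lambda cT}$.*

Appendices B.2 and B.3 give the proof. The last bound shows that Theorem 1(b) needs some condition on $c$ when $m$ is large.

**Rewards of bounded norm.** Under Assumption 2 there need be no shortlist. A larger noise parameter in the GP model can still absorb the pair component.

**Theorem 3.** *Suppose that Assumption 2 holds, and let $G=2cn\ell+2\log(1/\delta)$. Run GP-TopK with model noise variance $\lambda=\max\{1,T\rho^2/(cn)\}$ and $\sqrt{\beta_t}=B+\xi\sqrt{G/\lambda}$. With probability at least $1-\delta$,*
$$R_T\le4\sqrt{cn\ell T}\,\big(B+\xi\sqrt G\big)+4BWT\sqrt{k\ell/n}.$$

Appendix B.4 gives the proof. For fixed $B$, $\xi$ and $k$, and up to logarithms, this improves on [19] for $T\ll c^2n^5$. The gain is a factor of $n$ for $T\le c^2n^3$. When contexts are fixed in advance and the noise is independent, a bound linear in $n$ already follows from Valko et al. [18]. Theorem 3 requires neither condition.

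## 5 Discussion

The Kendall feature space has dimension of order $cn^2$, but under the prior most of it never affects a decision. GP-TopK already benefits from this. For the WCK kernel, its dependence on $n$, $c$, $m$ and $T$ is optimal in the range of Theorem 1(b).

**Future Directions and Limitations.** The powers of $k$ and of the logarithms are not optimized, and (2) makes Theorems 1 and 2 statements about large catalogues. We do not determine the optimal rate when $m>cn$ and $c<L^3$, for the CK kernel at long horizons, or under Assumption 2. The non-convolutional weighted Kendall kernel has no dominant item component and is not covered. As in [19], the analysis assumes that the UCB is maximized exactly.

## A Kernels, Shortlists and Near Ties – Omitted Details

This appendix proves Claims 1–3 in order. We use that the hazard rate $\varphi/\Psi$ is increasing and lies in $[0.79,\,1+x]$ at every $x\ge0$.

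### A.1 Decomposition of the Features

*Proof of Claim 1.* We have $\langle v_i,v_j\rangle=\mathbf 1\{i=j\}-1/n$, so
$$\Big\langle\sum_i\gamma_iv_i,\sum_i\gamma_i'v_i\Big\rangle=\langle\gamma,\gamma'\rangle-\frac1n\Big(\sum_i\gamma_i\Big)\Big(\sum_i\gamma_i'\Big).\tag{4}$$
The Gram matrix of the $v_i$ is a projection. Hence $P=\sum_iv_iv_i^\top$ and $Pe_{ij}=(v_i-v_j)/\sqrt n$.

Expanding $\sqrt n\sum_ra_rv_{\pi_r}$ gives the second sum in (1) plus $\sum_{r<r'}(a_r-a_{r'})e_{\pi_r\pi_{r'}}$. The decomposition therefore holds with $b_{rr'}=w(r,r')-a_r+a_{r'}$. Monotonicity gives $w(r,r')\ge a_r\ge a_{r'}$, so $b_{rr'}\in[1/W,1]$. Counting coordinates in (1) gives $nk/(2W^2)\le Z^2\le nk$, and thus $\|\psi(\pi)\|\le\rho$.

Put $d_r=\sum_{r'>r}b_{rr'}-\sum_{r'<r}b_{r'r}$, so that $|d_r|\le k$. Then $P\psi(\pi)=(Z\sqrt n)^{-1}\sum_rd_rv_{\pi_r}$, and (4) bounds its norm. If $\pi\ne\pi'$, some pair $(i,j)$ appears in that order in $\pi$ but not in $\pi'$. The coefficient of $e_{ij}$ is at least $1/(WZ)$ in $\psi(\pi)$ and at most zero in $\psi(\pi')$. This proves (a).

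For (b), we have $\alpha_r=(\sqrt n/Z)(a_r+d_r/n)$. The bounds follow from $k^{-1/2}\le\sqrt n/Z\le W$ and $|d_r|/n\le1/(8Wk)$. □

### A.2 Shortlists

*Proof of Claim 2.* The covariance follows from (4), and the independence from $Qv_i=0$. Since $\sum_iv_i=0$, we have $\langle\theta,\mathbf c\otimes v_i\rangle=z_i-\bar z$. Together with $Q\phi=Q\psi$, this gives (3).

The definition of $\tau$ gives $\tau+L^{-1/2}\le\sqrt{2\log n}\le\sqrt L-1$. The hazard rate is at most $\sqrt L$ up to this point, so
$$\Psi(\tau)\le11L/n,\qquad\Psi(\tau-L^{-1/2})\le30L/n<1/2.\tag{5}$$
In particular $\tau>L^{-1/2}$.

The first typicality condition fails with probability at most $2(n+n^k)e^{-L/2}$. By Chernoff bounds, each of the other two fails with probability at most $e^{-L/2}$. The total is at most $6n^ke^{-L/2}\le e^{-L/4}$.

The inequality $g\ge8\rho\sqrt L$ is a restatement of (2). Let $\mathbf c$ be typical, and let $\pi$ contain an item with score below $\tau$. Replace that item by an unused item with score at least $\tau+L^{-1/2}$. By (3), the reward increases by at least $L^{-1/2}/(2W\sqrt k)-2\rho\sqrt L\ge g$. □

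### A.3 Near Ties

*Proof of Claim 3.* The term involving $\bar z$ in (3) is common to all rankings, so we drop it.

*Parts (a) and (c).* Let $\varrho=\langle\mathbf c,\mathbf c'\rangle$. Under the conditioning, the scores $z_i=z_i(\mathbf c)$ are independent Gaussians with variance $1-\varrho^2$ and means of size at most $L^{-1/2}$. By (5), each exceeds $\tau$ with probability at most $30L/n$. On $[\tau,\infty)$, each has density at most $2\varphi(\tau-L^{-1/2})\le60L^{3/2}/n$.

Fix an item $i$, and let position $k+1$ mean that $i$ is absent. The best reward among rankings with $i$ in position $r$ is $F_r+\alpha_rz_i$, where $F_r$ does not depend on $z_i$. Let $Y_i$ be the set of values of $z_i$ at which two of these $k+1$ lines are within $y$ of each other. Their slopes differ by at least $\omega$, so $Y_i$ has measure at most $2k^2y/\omega$. Given the other scores, $z_i$ therefore lies in $Y_i\cap[\tau,\infty)$ with probability at most $M_0y/n$, where $M_0=120k^2L^{3/2}/\omega$.

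Suppose that $\mathbf c$ is typical and $\Gamma(\mathbf c)\le y$. Some item $i$ of the best ranking has a different position in the second best, so $z_i\in Y_i$. By Claim 2, also $z_i\ge\tau$. Take a union bound over $i$ and integrate over $z_i$ first. The probability in (c) is then at most
$$\sum_i\frac{M_0y}n\Big(\frac{30L}n\Big)^{|I\setminus\{i\}|}\le2M_0y\Big(\frac{30L}n\Big)^{|I|}.$$
Take $M=1800L^2M_0$. The same argument with $\varrho=0$ and $I=\emptyset$ proves (a).

*Part (b).* Fix $h$ and all scores except $z_i$. Consider the best reward with $i$ minus the best reward without $i$. This is an increasing, $2W$-Lipschitz function of $z_i$ with a unique zero $z_i^*$. If $\mathbf c$ is typical, the replacement argument of A.2 shows that the function is negative below $\tau$. In that case $z_i^*\ge0$.

Let $B_i$ be the event $0\le z_i^*<z_i\le z_i^*+y/(2W)$. On $B_i$, the best ranking $\pi^*$ contains $i$ and $\Gamma(\mathbf c)\le y$. The lower bound on the hazard rate, with $1-e^{-0.79x}\ge x/2$ on $[0,1]$, gives
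$$\Pr[B_i]\ge\frac y{4W}\Pr[z_i>z_i^*\ge0]\ge\frac y{4W}\Pr[i\in\pi^*,\ \mathbf c\text{ typical}].$$
At most $k$ of the events $B_i$ occur together. Summing over $i$ gives $k\Pr[\Gamma(\mathbf c)\le y]\ge\frac{ky}{4W}\Pr[\mathbf c\text{ typical}]$, which proves (b). □

## B Upper Bounds – Omitted Details

This appendix first bounds posterior variances. It then proves the high-probability bounds, the bounds in expectation, and Theorem 3. Write $x_t=\mathbf c_t\otimes\phi(\pi_t)$ and $E_0=\mathbb R^c\otimes\mathrm{range}(P)$. Then $\dim E_0\le cn$ and $\mathrm{dist}(x_t,E_0)\le\rho\|\mathbf c_t\|$.

### B.1 Posterior Variance near a Subspace

**Proposition 1.** *Let $\lambda\ge1$ and $\sigma_t^2=x_t^\top(I+\lambda^{-1}\sum_{t'<t}x_{t'}x_{t'}^\top)^{-1}x_t$. For every $J\subseteq[T]$ and every subspace $E$,*
$$\sum_{t\in J}\sigma_t^2\le2\lambda\log\det\Big(I+\lambda^{-1}\sum_{t\in J}x_tx_t^\top\Big)\le2\lambda\ell\dim E+2\sum_{t\in J}\mathrm{dist}(x_t,E)^2.$$

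*Proof.* Deleting the observations outside $J$ can only increase $\sigma_t^2$, and it remains at most one. Apply $u\le2\log(1+u)$ to $u=\sigma_t^2/\lambda$ and telescope the determinants. This gives the first inequality.

By Fischer's inequality, the determinant is at most the product of the determinants of its diagonal blocks on $E$ and $E^\perp$. The first block has eigenvalues at most $1+T$. For the second, use $\log\det(I+A)\le\mathrm{tr}A$. □

This standard argument (compare [17, 4]) is deterministic. Hence $J$ and $E$ may depend on $f$ and on the whole run.

### B.2 High-Probability Bounds

*Proof of the first two bounds of Theorem 2.* Contexts are selected from past observations, so the posterior remains the usual Gaussian one. By the union bound of [15, Lemma 5.1], all confidence intervals hold with probability at least $1-\delta$. Let $\mathcal G$ be the event that they hold and that $\mathbf c/\|\mathbf c\|$ is typical for every nonzero $\mathbf c\in\mathcal C$. Then $\Pr[\mathcal G]\ge1-2\delta$.

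Since $\lambda\ge\xi^2$, the posterior variance at $x_t$ is at most $\sigma_t^2$. On $\mathcal G$, the UCB rule thus gives $\mathrm{reg}_t\le2\sqrt L\,\sigma_t$. By Proposition 1,
$$\sum_{t\in J}\mathrm{reg}_t^2\le8\lambda L\ell\dim E+8L\sum_{t\in J}\mathrm{dist}(x_t,E)^2.\tag{6}$$
Take $J=[T]$ and apply the Cauchy–Schwarz inequality. The choice $E=E_0$ gives the second bound of the theorem. The whole space gives the entry $cn^2$ of the first.

Call round $t$ *listed* if all items of $\pi_t$ lie in the shortlist of $\mathbf c_t/\|\mathbf c_t\|$. Rounds with $\mathbf c_t=0$ have no regret and can be ignored. In an unlisted round, Claim 2 gives
$$\mathrm{dist}(x_t,E_0)\le\rho\|\mathbf c_t\|\le\frac{g\|\mathbf c_t\|}{8\sqrt L}\le\frac{\mathrm{reg}_t}{8\sqrt L}.\tag{7}$$
Let $E$ be spanned by $E_0$ and all $\mathbf c\otimes e_{ij}$ with $\mathbf c\in\mathcal C$ and $i,j$ in its shortlist. Then $\dim E\le cn+242mL^2$, and $E$ contains $x_t$ in every listed round. By (7), the last term of (6) is at most half of the left side. Hence $\sum_t\mathrm{reg}_t^2\le16\lambda L\ell\dim E$, and Cauchy–Schwarz completes the proof. □

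### B.3 Bounds in Expectation

Here the contexts are unit vectors and $\delta=1/T$. We begin with two estimates used in both proofs.

Gaussian tails give $\mathbb E(\max|f|-\sqrt L)_+\le2mn^ke^{-L/2}$. Hence $\mathbb ER_T\le3T\sqrt L$, and the complement of $\mathcal G$ contributes at most $5\sqrt L$ to $\mathbb ER_T$.

On $\mathcal G$, apply (6) and (7) to the unlisted rounds with $E=E_0$. Their squared regrets sum to at most $16\lambda L\ell cn$. Each has regret at least $g$, so
$$\sum_{t\text{ unlisted}}\mathrm{reg}_t\le16\lambda L\ell\,cn/g\lesssim\lambda cn.\tag{8}$$

*Proof of Theorem 1(a).* The first estimate and B.2 give every entry of $\mathcal R$ except $\xi^2(cn+m)$.

On $\mathcal G$, consider the listed rounds with a fixed context $\mathbf c$. Their features lie in the span of the vectors $\mathbf c\otimes v_i$ and $\mathbf c\otimes e_{ij}$ with $i,j\in S(\mathbf c)$. This span has dimension at most $(22L)^2$. By (6), their squared regrets sum to $\lesssim\lambda$.

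Each such regret is zero or at least $\Gamma(\mathbf c)$. Regrets below $1/T$ total at most one over the whole run. Therefore
$$\sum_{t\text{ listed}}\mathrm{reg}_t\lesssim1+\lambda\sum_{\mathbf c\in\mathcal C}\frac{\mathbf 1\{\mathbf c\text{ typical}\}}{\max\{\Gamma(\mathbf c),1/T\}}.$$
By Claim 3(a), each summand has expectation
$$\int_{1/T}^\infty\Pr[\mathbf c\text{ typical},\ \Gamma(\mathbf c)\le y]\,y^{-2}\,dy\le1+M\log T.$$
With (8) and $\lambda=\xi^2$, this gives $\mathbb ER_T\lesssim\xi^2(cn+m)$. □

*Proof of the last bound of Theorem 2.* Write $z_i(\mathbf c)=\langle\zeta_i,\mathbf c\rangle$ with $\zeta_i\sim\mathcal N(0,I_c)$. Only items with $\|\zeta_i\|\ge\tau$ can belong to a shortlist. Let $K$ be their number. The Chernoff bound for $\|\zeta_i\|^2$ with parameter $(1-1/L)/2$ gives
$$\mathbb EK\le2nL^{c/2}e^{-\tau^2/2}\lesssim L^{c/2},$$
since $\varphi(\tau)\le11L^{3/2}/n$ by (5).

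The features of all listed rounds span at most $cK^2$ dimensions. By (6), their total regret on $\mathcal G$ is at most $K\sqrt{8\lambda L\ell cT}$. Take expectations and add (8). □

### B.4 Rewards of Bounded Norm

*Proof of Theorem 3.* Write $f=\langle\theta,\cdot\rangle$ with $\|\theta\|\le B$. Let $\bar V_t=\lambda I+\sum_{t'\le t}x_{t'}x_{t'}^\top$, and let $\hat\theta_t$ be the ridge estimate, which defines the GP mean. The noise is conditionally $\xi$-sub-Gaussian. By [1, Theorem 2], with probability at least $1-\delta$, for all $t$,
$$\|\hat\theta_t-\theta\|_{\bar V_t}\le\sqrt\lambda B+\xi\sqrt{\log\det(\bar V_t/\lambda)+2\log(1/\delta)}.$$
Proposition 1 with $E=E_0$ bounds the log-determinant by $cn\ell+T\rho^2/\lambda\le2cn\ell$. Hence the intervals of the algorithm are valid, and $\mathrm{reg}_t\le2\sqrt{\beta_t}\,\sigma_t$. The same proposition gives $\sum_t\sigma_t^2\le4\lambda cn\ell$. Therefore
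$$R_T\le4\sqrt{cn\ell T}\,\big(B\sqrt\lambda+\xi\sqrt G\big).$$
Finally, use $\sqrt\lambda\le1+\rho\sqrt{T/(cn)}$. □

## C Lower Bounds – Omitted Details

This appendix works under the hypotheses of Theorem 1, in the following order:

- C.1 bounds the cost of finding the shortlists.
- C.2 proves an inequality for Gaussian maxima.
- C.3 bounds the cost of resolving near ties.
- C.4 combines the two costs.

### C.1 Finding the Shortlists

**Proposition 2.** *For $c$ orthonormal contexts presented in a suitable fixed order, every algorithm has $\mathbb ER_T\gtrsim\min\{T,\xi^2cn\}$.*

*Proof.* Put $T^\circ=\xi^2n/(16\cdot88^3W^2kL^4)$. First present one context for $T_1\le\max\{1,T^\circ\}$ rounds. Let $N_i$ count the rounds that show item $i$. Put $N_0=88LkT_1/n$ and $p_i(x)=\Pr[N_i>N_0\mid z_i=x]$.

Fix $h$, the other scores and the learner's randomness. Stop at round $T_1$, or earlier at the round in which the count of $i$ first exceeds $N_0$. Do not reveal the reward of that round. The stopped history determines whether $N_i>N_0$.

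By (3), changing $z_i$ from $x$ to $x'$ shifts the mean reward by at most $2W|x-x'|$ when $i$ is shown. Otherwise the shift is at most $2Wk|x-x'|/n$. The KL divergence between the two stopped histories is therefore at most
$$2W^2(x-x')^2(N_0+T_1k^2/n^2)/\xi^2\le4W^2N_0(x-x')^2/\xi^2.$$
Apply Pinsker's inequality and average over $x'\sim\mathcal N(0,1)$. For $|x|\le\sqrt L$ and $T_1\le T^\circ$, we get
$$p_i(x)\le\Pr[N_i>N_0]+4W\sqrt{LN_0}/\xi\le\Pr[N_i>N_0]+1/(88L).$$
The final bound also holds for $T_1=1$, since no reward is then used.

We have $\sum_i\Pr[N_i>N_0]\le kT_1/N_0=n/(88L)$. By (5), the expected number of items with $\tau\le z_i\le\sqrt L$ and $N_i>N_0$ is at most $\frac{11L}n\cdot\frac{2n}{88L}=\frac14$.

Hence, with probability at least $1/2$, the context is typical and every shortlisted item has $N_i\le N_0$. In that case at most $22LN_0/k=1936L^2T_1/n\le T_1/2$ rounds are listed. By Claim 2, the expected regret is at least $gT_1/4$.

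Now present the $c$ contexts in consecutive blocks of length $\max\{1,\lfloor T^\circ\rfloor\}$, until the contexts or the rounds run out. Their reward functions are independent, so earlier blocks act only as independent randomness. The bound applies to each block, and summing proves the proposition. □

### C.2 Gaussian Maxima

Let $X$ be the maximum of $N$ jointly Gaussian variables with arbitrary means and standard deviations at least $s>0$. We use two known facts.

- **Nazarov's inequality** [5, Theorem 1]: $\Pr[x<X\le x+y]\le y(\sqrt{2\log N}+2)/s$ for all $x$ and all $y>0$.
- **Ehrhard's inequality** [7], applied to the convex sets $\{X\le x\}$: the map $x\mapsto\Phi^{-1}(\Pr[X\le x])$ is concave, where $\Phi=1-\Psi$. Its inverse $q$ is therefore convex and increasing, and $X$ has the law of $q(\zeta)$ for $\zeta\sim\mathcal N(0,1)$.

**Proposition 3.** *Let $N\le n^k$ and $s=16L^{3/2}\Delta$. The number $\mu=\max\{0,-q(-1)\}$ satisfies $\Pr[X\ge-\mu]\ge3/4$ and*
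$$\Pr[X\ge-\Delta]\le\frac{256L^{3/2}\,\mathbb EX_+}{s+\mu}+e^{-L/2}.$$

*Proof.* The first assertion holds because $\Psi(-1)\ge3/4$.

Let $x_1=\min\{x\ge0:q(x)\ge-\Delta\}$. Then $\Pr[X\ge-\Delta]\le2\Psi(x_1)$. If $x_1>\sqrt L$, this is at most $e^{-L/2}$. So assume $x_1\le\sqrt L$, and put $d=q(x_1)-q(-1)$.

Since $\Pr[q(-1)<X\le q(0)]\ge1/3$, Nazarov's inequality gives $d\ge s/(3\sqrt L)\ge\Delta$. Also $\mu\le d+\Delta\le2d$. Hence $s+\mu\le4\sqrt L\,d$.

By convexity, the slope of $q$ to the right of $x_1$ is at least $d/(x_1+1)\ge d/(2\sqrt L)$. Therefore
$$q(x_1+L^{-1/2})\ge-\Delta+\frac{s+\mu}{8L^{3/2}}\ge\frac{s+\mu}{16L^{3/2}}.$$
The variable $X$ exceeds $q(x_1+L^{-1/2})$ with probability $\Psi(x_1+L^{-1/2})$. By the hazard bound, this is at least $e^{-2}\Psi(x_1)\ge\Pr[X\ge-\Delta]/16$. Multiplying the last two estimates gives the required lower bound on $\mathbb EX_+$. □

### C.3 Resolving Near Ties

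Put $\eta=1/(16W^2k^2)$, $\rho_1=1$, $\rho_2=\rho$ and $\Delta_j=\eta\rho_j/(16L^{3/2})$. Note that $\Delta_j<g$. The index $j=1$ refers to items, and $j=2$ to pairs.

**Proposition 4.** *Let $c\ge L^3$, $j\in\{1,2\}$ and $1/m\le\Delta\le\Delta_j$. There are $m$ contexts and a selection rule for which every algorithm has*
$$\mathbb ER_T\gtrsim\min\{T\Delta,\ \xi^2m,\ \xi^2cn^j/\Delta\}.$$

*Proof.* Fix $m$ unit vectors with $\langle\mathbf c,\mathbf c'\rangle^2\le L/c\le L^{-2}$ for all distinct pairs. They exist because normalized random sign vectors fail with probability at most $m^2e^{-L/2}<1$, by Hoeffding's inequality.

Given the history $\mathcal H$ of the first $t$ rounds, define the *risk* of a context as $\min_\pi\mathbb E[f^*(\mathbf c)-f(\mathbf c,\pi)\mid\mathcal H]$. The selection rule presents a context of largest risk. The posterior covariance of $\theta$ is $V^{-1}$, where $V=I+\xi^{-2}AA^\top$ and $A$ has columns $x_1,\dots,x_t$.

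Call $\mathbf c$ *tied* if it is typical and $\Gamma(\mathbf c)\le\Delta$. The probability $p$ of this event is the same for all contexts. Since $e^{-L/4}\le\Delta/n^5$, Claims 2 and 3 give
$$\Delta/(10W)\le p\le M\Delta.\tag{9}$$
For a tied context, let $\pi^*$ and $\pi'$ be its two best rankings. Both lie in $S(\mathbf c)$, because $\Delta<g$. Put $x_{\mathbf c}=\mathbf c\otimes(\phi(\pi^*)-\phi(\pi'))$. Call the tie *resolved* if $\|x_{\mathbf c}\|_{V^{-1}}<2s$, where $s=16L^{3/2}\Delta$.

Finally, put $\epsilon=p/(1024ML^{5/2})\le s/4$. Let $\mathcal L$ be the event that all risks are at most $\epsilon$. We show that $\mathcal L$ fails with probability $\gtrsim1$ until $t$ is large.

**Step 1: low risk leaves few unresolved ties.** This step is in the spirit of margin arguments in classification [16]. Fix $\mathbf c$, and let $\hat\pi$ attain its risk. Define
$$X=\max\big\{f(\mathbf c,\pi)-f(\mathbf c,\hat\pi):\ \|\mathbf c\otimes(\phi(\pi)-\phi(\hat\pi))\|_{V^{-1}}\ge s\big\}.$$
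The index set is determined by $\mathcal H$. Let $\mu$ be given by Proposition 3 for the conditional law of $X$. If the index set is empty, put $X=-\infty$ and $\mu=\infty$. On $\mathcal L$ we have $\mathbb E[X_+\mid\mathcal H]\le\epsilon$.

Suppose that $\mathbf c$ has an unresolved tie. By the triangle inequality, $\pi^*$ or $\pi'$ belongs to the index set. Both have reward at least $f^*(\mathbf c)-\Delta$, so $X\ge-\Delta$.

Now let $y\ge s$, and consider a history in $\mathcal L\cap\{\mu\le y\}$. The event $X\ge-y$ has conditional probability at least $3/4$. By Markov's inequality, so does the event $f^*(\mathbf c)-f(\mathbf c,\hat\pi)\le y$. When both occur, two distinct rankings are within $2y$ of optimal. Hence
$$\Pr[\mathcal L,\ \mu\le y]\le2\Pr[\Gamma(\mathbf c)\le2y]\le4My+2e^{-L/4}\le5My.$$
Since $1/m\le s\le1$, it follows that
$$\mathbb E\frac{\mathbf 1_{\mathcal L}}{s+\mu}\le\int_s^\infty\Pr[\mathcal L,\ \mu\le y]\,y^{-2}\,dy\le5M\log m+1\le ML.$$
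Proposition 3 now gives
$$\Pr[\mathcal L,\ \mathbf c\text{ has an unresolved tie}]\le256ML^{5/2}\epsilon+e^{-L/2}\le p/3.\tag{10}$$

**Step 2: resolved ties lie near a small subspace.** Put $P_1=I\otimes P$ and $P_2=I\otimes Q$. The columns of $P_jA$ have norm at most $\rho_j$. Let $E$ be spanned by the left singular vectors of $\xi^{-1}P_jA$ whose singular values exceed $\eta\rho_j/s$. Comparing with the Frobenius norm gives
$$\dim E\le ts^2/(\xi\eta)^2.\tag{11}$$

For a resolved tie, put $b=V^{-1}x_{\mathbf c}$ and $b'=\xi^{-1}A^\top b$. Then $x_{\mathbf c}=b+\xi^{-1}Ab'$ and $\|b\|^2+\|b'\|^2=\|x_{\mathbf c}\|_{V^{-1}}^2<4s^2$. Since $s\le\eta\rho_j$,
$$\mathrm{dist}(P_jx_{\mathbf c},E)\le2s+2\eta\rho_j\le4\eta\rho_j.$$

We attach a vector $u_{\mathbf c}$ to every tied context, and estimate it by Claim 1.

- For $j=1$, let $u_{\mathbf c}=P_1x_{\mathbf c}=\mathbf c\otimes\sum_i\gamma_iv_i$. Here $\gamma$ is supported on $S(\mathbf c)$, sums to zero, and has an entry of size at least $\omega$. By (4), $\|u_{\mathbf c}\|\ge\omega\ge8\eta$.
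- For $j=2$, let $u_{\mathbf c}=\mathbf c\otimes(\psi(\pi^*)-\psi(\pi'))$. Then $\|u_{\mathbf c}\|\ge1/(WZ)\ge16\eta\rho$. By (2), $\|u_{\mathbf c}-P_2x_{\mathbf c}\|\le2k^{3/2}/(Z\sqrt n)\le\|u_{\mathbf c}\|/4$.

In both cases, the unit vector $\hat u_{\mathbf c}=u_{\mathbf c}/\|u_{\mathbf c}\|$ of a resolved tie is within $1/2$ of $E$.

**Step 3: few ties can be resolved.** In both cases, using (4) when $j=1$, we also have
$$\langle\hat u_{\mathbf c},\hat u_{\mathbf c'}\rangle^2\le\langle\mathbf c,\mathbf c'\rangle^2\,\mathbf 1\{|S(\mathbf c)\cap S(\mathbf c')|\ge j\}.$$
Let $U=\sum_{\mathbf c\text{ tied}}\hat u_{\mathbf c}\hat u_{\mathbf c}^\top$. Whether $\mathbf c'$ is tied, and its shortlist, are determined by $h$ and $z(\mathbf c')$. Apply Claim 3(c) to each $j$-element subset of $S(\mathbf c')$, of which there are at most $(22L)^2$. With (9), this gives
$$\mathbb E\|U\|_F^2\le mp+m^2\,\frac Lc\,p\,(22L)^2M\Delta\,n^{-j}\lesssim\frac{(mp)^2}D,\qquad D:=\min\{m\Delta,\ cn^j\}.$$
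Let $N_{\rm res}$ count the resolved ties, and let $P_E$ be the projection onto $E$. By Step 2,
$$\tfrac34N_{\rm res}\le\mathrm{tr}(P_EU)\le\sqrt{\dim E}\,\|U\|_F.$$
With (11), we obtain $\mathbb EN_{\rm res}\lesssim mp\,\Delta\sqrt{t/(\xi^2D)}$. Hence there is $t_0\gtrsim\xi^2D/\Delta^2$ such that
$$\mathbb EN_{\rm res}\le mp/3\qquad\text{for all }0\le t\le t_0.\tag{12}$$

**Step 4: conclusion.** Let $N_{\rm tie}$ count all tied contexts, so that $\mathbb EN_{\rm tie}=mp$. For $t\le t_0$, (10) and (12) give $\mathbb E[N_{\rm tie}\mathbf 1_{\mathcal L}]\le2mp/3$. Hence $\mathbb E[N_{\rm tie}\mathbf 1_{\mathcal L^c}]\ge mp/3$.

By Claim 3(c) with $I=\emptyset$, together with (9) and $m\Delta\ge1$,
$$\mathbb EN_{\rm tie}^2\le mp+m^2pM\Delta\lesssim(mp)^2.$$
The Cauchy–Schwarz inequality now gives $\Pr[\mathcal L^c]\gtrsim1$. By the selection rule,
$$\mathbb E\,\mathrm{reg}_{t+1}\ge\epsilon\Pr[\mathcal L^c]\gtrsim\Delta.$$
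This holds for at least $\min\{T,t_0\}$ rounds. Hence $\mathbb ER_T\gtrsim\min\{T\Delta,\ \xi^2D/\Delta\}$. □

### C.4 Completing the Lower Bound

*Proof of Theorem 1(b).* If $m\le cn$, then $\mathcal R\le2\min\{T,\xi^2cn\}$, and Proposition 2 suffices.

Otherwise $m>cn$ and $c\ge L^3$. We claim that for each $j\in\{1,2\}$, some context set and selection rule force
$$\mathbb ER_T\gtrsim\mathcal R_j:=\min\{\rho_jT,\ \xi\sqrt{cn^jT},\ \xi^2m\}.$$
If $\Delta_j<1/m$, then $m\lesssim\sqrt n$, and the claim follows from Proposition 2. If not, apply Proposition 4 with $\Delta$ the point of $[1/m,\Delta_j]$ closest to $\xi\sqrt{cn^j/T}$. This choice gives
$$T\Delta\ge\min\{T\Delta_j,\ \xi\sqrt{cn^jT}\},\qquad\xi^2cn^j/\Delta\ge\min\{\xi\sqrt{cn^jT},\ \xi^2m\},$$
which proves the claim.

Finally, $\xi^2(cn+m)\le2\xi^2m$ and $\rho\ge n^{-1/2}$. If $\xi\sqrt{cnT}\ge T/\sqrt n$, then $\mathcal R\le2\mathcal R_1$. Otherwise $\mathcal R\le2\mathcal R_2$. □
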